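\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{theoremi}{Theorem (informal)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\clip}{clip}

\title{Minimax Rates for Offline RL with General Function Approximation\\ via a Variance-Augmented Lagrangian}
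\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning (RL) seeks a good policy from $N$ logged transitions. When the data cover only one good policy, marginalized importance sampling gives the rate $1/\sqrt N$ with general function approximation. These guarantees lose powers of the horizon $H=1/(1-\gamma)$, and they need a critic class containing one function for every candidate solution. We determine the optimal rates with and without that class. Under a strict subset of the assumptions made for the CORAL algorithm of Rashidinejad et al., we reduce the suboptimality from $H^4B_w/\sqrt N$ to $\sqrt{HC^\star/N}$, up to the log-cardinality of the classes. Here $C^\star$ is the concentrability coefficient and $B_w\ge C^\star$ bounds the weight class. The new bound is minimax optimal up to a universal constant at every sample size. It also holds under all-policy $Q$-realizability, where the best known bound was linear in $H$. Without the critic class, we show that realizability of the optimal weights and value functions gives no guarantee at all. If instead a regularized primal-dual solution is realizable, we improve the known rate $N^{-1/6}$ to $\widetilde O(N^{-1/3})$ with an entropic regularizer, and we prove that no differentiable convex regularizer gives a better exponent. Both algorithms augment the Lagrangian by testing the flow constraint against the square of the critic.
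\end{abstract}

\tableofcontents

\section{Introduction}

In offline RL, an agent must choose a policy from a fixed dataset and cannot try it out first. The dataset usually covers only a few policies, and the state space is usually too large to treat state by state. A useful theory must therefore combine partial coverage with function approximation. For tabular problems the theory is essentially complete: if the optimal policy has concentrability $C^\star$, the best possible suboptimality in normalized return is of order $\sqrt{HC^\star|\cS|/N}$, up to logarithms \citep{rashidinejad2021,li2024}.

Marginalized importance sampling (MIS) is one route beyond the tabular case. It learns a weight function $w$ that should turn the data distribution into the occupancy of a good policy. \citet{zhan2022} proved a rate of $N^{-1/6}$ for MIS, assuming that the solution of a regularized primal-dual problem is realizable. \citet{rashidinejad2022} identified the validity of the learned occupancy as the central issue. Their algorithm, CORAL, enforces validity with an augmented Lagrangian and reaches the rate $1/\sqrt N$. \citet{ozdaglar2023} and \citet{zhu2023} obtained the same rate under other assumptions, with bounds linear in $H$.

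Two questions remain. First, all of these bounds exceed the tabular benchmark by at least $\sqrt H$. Is that a cost of function approximation? Second, the three $1/\sqrt N$ results assume a \emph{critic class}, which contains a specified function for each candidate weight or policy. \citet{rashidinejad2022} ask whether assumptions of this kind can be removed. We answer both questions in the negative and find the rate that is achievable without a critic class.

\subsection{Contributions and results}

Table~\ref{tab:compare} compares our upper bounds with earlier ones.

\paragraph{Learning with a critic class.}
The main theorem of \citet[Theorem 4]{rashidinejad2022} uses four classes. The first contains the optimal weights $w^\star$ and the second contains $V^\star$. The third contains a critic $u^\star_w$ for every candidate $w$. The fourth contains either the transition kernel or a further family of dual functions. We use only the first and third.

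\begin{theoremi}
If $w^\star\in\cW$ and $u^\star_w\in\cU$ for all $w\in\cW$, then Algorithm~\ref{alg:val} has suboptimality $O\big(\sqrt{HC^\star\log(|\cW||\cU|/\delta)/N}\big)$ with probability $1-\delta$. At constant $\delta$, no algorithm improves on this by more than a constant factor.
\end{theoremi}

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:match}. The algorithm competes with every policy whose weights are realizable, and its bound depends on that policy's own concentrability. The critics may also be the ordinary $Q$-functions of the candidate policies.

\paragraph{Learning with realizability alone.}
We next ask what is possible when each class is required to contain just one function.

\begin{theoremi}
The following hold under single-policy concentrability.
\begin{enumerate}[label=(\Roman*)]
\item Realizability of $w^\star$, $V^\star$ and $Q^\star$ in classes of constant size does not allow any rate that is independent of the number of states.
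\item If the primal-dual solution for a suitable entropic regularizer is realizable, then Algorithm~\ref{alg:pair} has suboptimality $\widetilde O(N^{-1/3})$.
\item No choice of regularizer, regularization strength and algorithm improves the exponent $1/3$.
\end{enumerate}
\end{theoremi}

The formal statements are Theorems~\ref{thm:impossible}, \ref{thm:third} and~\ref{thm:third-lower}. The sample complexity is thus $\epsilon^{-2}$ with a critic class and, up to logarithms, $\epsilon^{-3}$ with regularized realizability.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Result & Functions assumed realizable & Suboptimality\\
\midrule
\citet{rashidinejad2022} & $w^\star$, $V^\star$, all $u^\star_w$, and the model or dual functions & $H^4B_w/\sqrt N$\\
\citet{ozdaglar2023} & $w^\star$ and the signs of all flow residuals & $HB_w/\sqrt N$\\
\citet{zhu2023} & $w^\star$ and all $Q^\pi$ & $HC_2/\sqrt N+HB_w/N$\\
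Theorem~\ref{thm:main} & $w^\star$, and either all $u^\star_w$ or all $Q^\pi$ & $\sqrt{HC^\star/N}$\\
\midrule
\citet{zhan2022} & regularized solution $(w_\alpha,v_\alpha)$ & $\mathrm{poly}(H,B_w)\,N^{-1/6}$\\
Theorem~\ref{thm:third} & $(w_\alpha,v_\alpha)$ for an entropic regularizer & $H(B_w/N)^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Bounds on normalized suboptimality, without logarithmic factors, for value functions of range $H$. The quantity $C_2=\max_{w\in\cW}\|w\|_{2,\mu}$ can be as large as $\sqrt{B_w}$ even when all weights are valid.}
\label{tab:compare}
\end{table}

\section{Background}

\paragraph{Markov decision process.}
We consider a discounted MDP with finite state and action spaces $\cS$ and $\cA$, kernel $P$, initial distribution $\rho$ and discount $\gamma\in[0,1)$. Rewards lie in $[0,1]$ and have mean $r(s,a)$. We write $H=1/(1-\gamma)$. A policy $\pi$ has value functions $V^\pi,Q^\pi\in[0,H]$, occupancy $d^\pi(s,a)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(s_t=s,a_t=a)$, and normalized return $J(\pi)=\E_{d^\pi}[r]\in[0,1]$. A star marks quantities associated with an optimal policy. For $v:\cS\to\mathbb R$, let
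\[
e_v(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s')-v(s).
\]

\paragraph{Offline reinforcement learning.}
The data are $N$ i.i.d.\ tuples $(s_0,s,a,r,s')$. In each tuple $(s,a)\sim\mu$, the reward $r$ and next state $s'$ come from the MDP, and $s_0\sim\rho$ is independent of the rest. This is the data model of CORAL with its two datasets paired. The state marginal of $\mu$ is unknown. We write $\E$ for the expectation over one tuple and $\hE$ for the sample mean.

\paragraph{Marginalized importance sampling.}
A weight $w:\cS\times\cA\to[0,\infty)$ defines the measure $d_w=w\mu$. It also defines the policy $\pi_w(a|s)\propto w(s,a)\mu(a|s)$, taken to be uniform where the normalizer vanishes. Whenever $\pi_w$ is used, $\mu(a|s)$ is assumed known. A \emph{candidate} is a pair $(w,\pi)$, and it is \emph{valid} if $d_w=d^\pi$. We call $w$ valid if $(w,\pi_w)$ is valid.

\paragraph{Offline data coverage assumption.}
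The concentrability of $\pi$ is $C^\pi=\|w^\pi\|_\infty$, where $w^\pi=d^\pi/\mu$ and $0/0=0$. We compete with policies for which $C^\pi$ is finite.

\paragraph{Notation.}
All function classes are finite. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\widetilde O$ also hides logarithms. The point of $[a,b]$ nearest to $x$ is $\clip(x,a,b)$.

\section{Learning with a critic class}

\subsection{A variance-augmented Lagrangian}

Fix a candidate $(w,\pi)$ and a function $q:\cS\times\cA\to\mathbb R$. Inside expectations, write $w=w(s,a)$, $q=q(s,a)$, $q_0=q(s_0,a_0)$ and $q'=q(s',a')$. The actions $a_0\sim\pi(\cdot|s_0)$ and $a'\sim\pi(\cdot|s')$ are averaged out exactly, under both $\E$ and $\hE$. Define
\begin{align*}
\Phi(q)&=\E\big[(1-\gamma)q_0+w(\gamma q'-q)\big],\\
\Gamma(q)&=\E\big[(1-\gamma)q_0^2+w\big(\gamma(q'-q)^2+(1-\gamma)q^2\big)\big],\\
\cE(q)&=\E\big[wq(q-\gamma q')\big].
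\end{align*}
The functional $\Phi$ tests the Bellman flow constraint, and it vanishes identically for a valid candidate. The usual Lagrangian is $\E[wr]+\Phi(q)$. The form $\Gamma$ controls the variance of the empirical version of $\Phi$. Expanding the square in $\Gamma$ gives
\begin{equation}\label{eq:identity}
\Gamma(q)=\Phi(q^2)+2\cE(q).
\end{equation}

For a valid candidate and $q=Q^\pi$, this yields $\Gamma(q)=2\E_{d^\pi}[Q^\pi r]\le2H$. That is the total variance bound behind the tabular minimax rate \citep{azar2013}. For an invalid candidate, $\Gamma(Q^\pi)$ can be of order $H^2$. By \eqref{eq:identity}, however, the excess is itself a violation of the flow constraint, and the test function $q^2$ detects it. We therefore replace $\Phi$ by
\begin{equation}\label{eq:psi}
\Psi_\eta(q)=\Phi(q-2\eta q^2)+\eta\Gamma(q)=\Phi(q)+4\eta\cE(q)-\eta\Gamma(q).
\end{equation}
For a valid candidate, the first expression equals $+\eta\Gamma(q)$, which absorbs downward sampling error. For any candidate, the second contains $-\eta\Gamma(q)$, which absorbs upward sampling error. Let $\widehat\Psi_\eta$ be $\Psi_\eta$ with $\hE$ in place of $\E$.

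\begin{lemma}[The variance cancels]\label{lem:key}
Fix a candidate, numbers $\iota,\eta>0$ and $B\ge\max\{1,\|w\|_\infty\}$, and a function $q$ with $\eta\|q\|_\infty\le1/4$. Put $\beta=B\iota/N$. With probability at least $1-2e^{-\iota}$,
\begin{enumerate}[label=(\Roman*)]
\item $\widehat\Psi_\eta(q)\le\Phi(q)+4\eta\cE(q)+6\beta/\eta$;
\item $\widehat\Psi_\eta(q)\ge-6\beta/\eta$ if the candidate is valid.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:key}.

\subsection{Critics and the algorithm}

For a candidate $(w,\pi)$, let $t=d_w/d^\pi\in[0,\infty]$, with an arbitrary value wherever both measures vanish. Let $u^\star_{w,\pi}$ be the $Q$-function of $\pi$ for the reward
\begin{equation}\label{eq:critic}
c=\clip(t,1-b,1+b)^2-1,\qquad b=\frac1{8H}.
\end{equation}
When $\pi=\pi_w$, this is exactly the critic $u^\star_w$ of CORAL. Indeed, that critic uses the reward $f_*(\clip(2t-2,-B_x,B_x))$ with $f_*(x)=(1+x/2)^2-1$ and $B_x=2b$. Since $|c|\le17/(64H)$, we have $|u^\star_{w,\pi}|\le1/2$.

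Let $\cC$ be a set of candidates. The two main choices are $\{(w,\pi_w):w\in\cW\}$ and $\cW\times\Pi$ for a policy class $\Pi$. The second does not require knowing $\mu(a|s)$.

\begin{assumption}[Critic class]\label{ass:critic}
The learner is given a class $\cU$ and knows which of the following holds.
\begin{enumerate}[label=(\Alph*)]
\item $\|u\|_\infty\le1/2$ for all $u\in\cU$, and $u^\star_{w,\pi}\in\cU$ for all $(w,\pi)\in\cC$.
\item $\|u\|_\infty\le H$ for all $u\in\cU$, and $Q^\pi\in\cU$ for all $(w,\pi)\in\cC$.
\end{enumerate}
\end{assumption}

\begin{algorithm}[h]
\caption{Offline RL with a variance-augmented Lagrangian}\label{alg:val}
\begin{algorithmic}[1]
\State \textbf{Inputs:} Data, classes $\cC$ and $\cU$, and $\iota=\log(6|\cC||\cU|/\delta)$.
\State For each candidate, set $\epsilon_w=\sqrt{H\max\{1,\|w\|_\infty\}\iota/N}$ and $\eta_w=\epsilon_w/H$.
\State Set $\lambda_w=\max\{8H,1/(40\epsilon_w)\}$ in case (A), and $\lambda_w=1$ in case (B).
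\State Among the candidates with $\epsilon_w\le1/16$ and $\hE[w]\le2$, find a maximizer $(\hat w,\hat\pi)$ of
\[
S(w,\pi)=\hE[wr]+\min_{u\in\cU}\widehat\Psi_{\eta_w}(\lambda_wu)-150\,\epsilon_w .
\]
\State \textbf{Return:} $\hat\pi$, or any policy if no candidate qualifies.
\end{algorithmic}
\end{algorithm}

\subsection{Performance upper bound}

\begin{theorem}[Suboptimality of Algorithm~\ref{alg:val}]\label{thm:main}
Let Assumption~\ref{ass:critic} hold, and let $N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every valid $(w,\pi)\in\cC$ satisfies
\[
J(\pi)-J(\hat\pi)\le160\sqrt{\frac{\|w\|_\infty\log(6|\cC||\cU|/\delta)}{(1-\gamma)N}} .
\]
In particular, take $\cC=\{(w,\pi_w):w\in\cW\}$ and suppose $w^\star\in\cW$. Then
\[
J(\pi^\star)-J(\hat\pi)\le160\sqrt{\frac{C^\star\log(6|\cW||\cU|/\delta)}{(1-\gamma)N}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. For comparison, both versions of CORAL guarantee $\widetilde O((1+B_v)B_wH^3/\sqrt N)$, where $B_v\ge\|V^\star\|_\infty$ is in general of order $H$. Case (A) thus reduces the sample complexity from $H^8B_w^2/\epsilon^2$ to $HC^\star/\epsilon^2$ while dropping two of the four classes.

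Case (B) is the setting of \citet{jiang2020}, \citet{zhu2023} and \citet{ko2025}. Here Theorem~\ref{thm:main} improves the worst-case bound $H\sqrt{B_w/N}$ of \citet{zhu2023} by at least $\sqrt H$.

Their bound can be smaller when $C_2\ll\sqrt{C^\star/H}$, but for known $C_2\ge1$ the two guarantees can be combined. The summand of $\hE[wr]+\widehat\Psi_0(u)$ is at most $1+3Hw$ in absolute value. Bernstein's inequality therefore bounds its error, uniformly, by some $\xi\lesssim HC_2\sqrt{\iota/N}+HB_w\iota/N$. So $\hE[wr]+\min_u\widehat\Psi_0(u)-\xi$ is at most $J(\pi)$ for every candidate and at least $J(\pi)-2\xi$ for valid ones. The proof of Theorem~\ref{thm:main} shows that $S$ is also a lower bound on $J(\pi)$. Maximizing the larger of the two scores gives the better of the two guarantees.

\subsection{A matching lower bound}

\begin{theorem}[Optimality of Theorem~\ref{thm:main}]\label{thm:match}
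Let $\gamma\ge1/2$, $C\ge4$, and let $k,N\ge1$ be integers. There are a family of instances with $C^\star=C$ and classes with $|\cW|\le2^k$ and $|\cU|\le4^k$ with the following properties. In every instance, $w^\star\in\cW$ and Assumption~\ref{ass:critic}(A) holds for $\cC=\{(w,\pi_w):w\in\cW\}$. Every algorithm satisfies, on some instance and with probability at least $1/7$,
\[
J(\pi^\star)-J(\hat\pi)\ge\frac1{80}\min\Big\{1,\sqrt{\frac{Ck}{(1-\gamma)N}}\Big\}.
\]
The same holds with (B) in place of (A), and even if the learner has a realizable model class of size $2^k$.
\end{theorem}

The proof, in Appendix~\ref{app:match}, is a standard testing argument of the kind used in the tabular case. We include it to verify the sizes of the classes.

\section{Learning with realizability alone}

\subsection{The critic class cannot be dropped}

For contextual bandits, \citet{rashidinejad2022} obtain the rate $1/\sqrt N$ from $w^\star\in\cW$ and $V^\star\in\cV$ alone. No algorithm extends this to MDPs.

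\begin{theorem}[Unregularized realizability fails]\label{thm:impossible}
For every $\gamma\in(0,1)$ and $N\ge1$, there are a family of instances with $O(N^2)$ states and three actions, and classes with $|\cW|,|\cQ|\le9$ and $|\cV|=1$, such that in every instance:
\begin{enumerate}[label=(\Roman*)]
\item the optimal policy is unique, $C^\star=3$, $\mu$ has full support, and $\mu(a|s)=1/3$;
\item $w^\star\in\cW$, $V^\star\in\cV$ and $Q^\star\in\cQ$, and $\cQ$ is closed under the Bellman optimality operator.
\end{enumerate}
Every algorithm has expected suboptimality at least $\gamma^2/8$ on some instance of the family.
\end{theorem}

The proof is in Appendix~\ref{app:impossible}. The closest earlier result is that of \citet{liu2026}, who rule out learning from $Q^\star$-realizability and Bellman completeness. Theorem~\ref{thm:impossible} shows that adding the optimal weights does not help.

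\subsection{The rate $N^{-1/3}$ under regularized realizability}

A \emph{regularizer} is a lower semicontinuous convex function $f$ on $[0,\infty)$ that is finite and differentiable on $(0,\infty)$. \citet{zhan2022} assume that a saddle point of $(1-\gamma)\E_\rho[v]+\E_\mu[we_v-\alpha f(w)]$ is realizable. We describe such a point by its optimality conditions.

\begin{definition}[Regularized solution]\label{def:reg}
A pair $(w_\alpha,v_\alpha)$ is an $(f,\alpha)$-solution if $w_\alpha$ is valid and, whenever $\mu(s,a)>0$, the number $w_\alpha(s,a)$ maximizes $x\mapsto xe_{v_\alpha}(s,a)-\alpha f(x)$ over $x\ge0$.
\end{definition}

Suppose that $0\le w\le B_w$ on $\cW$, that $|v|\le B_v$ on $\cV$, and that $f$ is twice differentiable with
\begin{equation}\label{eq:f}
f''(x)\ge\frac1{x+1/N}\quad\text{and}\quad|f'(x)|\le B_{f'}\qquad\text{for }x\in[0,B_w],
\end{equation}
where $B_w,B_{f'}\ge1$. The shifted entropy, defined by $f'(x)=\log(x+1/N)$, qualifies with $B_{f'}=\log(3NB_w)$. Put $M=1+2B_v+\alpha B_{f'}$ and $\eta=\alpha/(4M^2)$.

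Estimating the saddle-point objective itself costs an error of order $1/\sqrt N$. We instead compare solutions in pairs, using a statistic whose noise is small when the two solutions are close. Define
\[
Y_{w,v}=r+\gamma v(s')-v(s)-\alpha f'(w),\qquad D(w,\bar w)=\E\big[(w-\bar w)(f'(w)-f'(\bar w))\big].
\]
For a challenger $(\bar w,\bar v)$, write $g=\bar v-v$ and set
\begin{equation}\label{eq:A}
A(w,v;\bar w,\bar v)=\E\big[(\bar w-w+4\eta wg(s))\,Y_{w,v}\big]-\frac\alpha2D(w,\bar w).
\end{equation}
Let $\widehat A$ be the empirical version of $A$.

\begin{algorithm}[h]
\caption{Pairwise comparison with a variance-augmented Lagrangian}\label{alg:pair}
\begin{algorithmic}[1]
\State \textbf{Inputs:} Data, classes $\cW$ and $\cV$, regularizer $f$, parameter $\alpha$.
\State With $\widehat\Psi_\eta$ computed for the candidate $(w,\pi_w)$, find a solution $(\hat w,\hat v)$ of
\[
\min_{\substack{w\in\cW,\ v\in\cV\\ \hE[w]\le2}}\ \ \max_{\bar w\in\cW,\ \bar v\in\cV}\ \ \widehat A(w,v;\bar w,\bar v)-\widehat\Psi_\eta(\bar v-v).
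\]
\State \textbf{Return:} $\hat\pi=\pi_{\hat w}$, or any policy if no $w$ qualifies.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Suboptimality of Algorithm~\ref{alg:pair}]\label{thm:third}
Let $\alpha\in(0,1]$, assume \eqref{eq:f}, and suppose that $\cW\times\cV$ contains an $(f,\alpha)$-solution. Put $\iota=\log(6|\cW|^2|\cV|^2/\delta)$. With probability at least $1-\delta$, every policy $\pi$ with $C^\pi<\infty$ satisfies
\[
J(\pi)-J(\hat\pi)\lesssim\alpha B_{f'}+\frac{M^3B_w\iota}{\alpha^2N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:third}. Take the shifted entropy and the range $B_v=H(1+\alpha B_{f'})$ used by \citet{zhan2022}. With $\alpha=\min\{1,H(B_w\iota/N)^{1/3}\}$, the bound becomes $\widetilde O(H(B_w\iota/N)^{1/3})$. This reduces the sample complexity from $\epsilon^{-6}$ to $\widetilde O(\epsilon^{-3})$. As in their work, the solution that must be realizable depends on the target accuracy.

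\subsection{No regularizer gives a better exponent}

\begin{theorem}[Lower bound for all regularizers]\label{thm:third-lower}
There are universal constants $c_0,c_1>0$ with the following property. Let $N\ge1$ and $H\ge c_0\log(2N)$. Let $f$ be any regularizer and let $\alpha>0$; both may depend on $N$ and $H$. There are a family of instances with $C^\star\le6$, and classes with $|\cW|\le9$, $|\cV|=1$, $B_w=3$ and $B_v\le H(1+\alpha\max_{[3/5,3]}|f'|)$, such that:
\begin{enumerate}[label=(\Roman*)]
\item in every instance, $\cW\times\cV$ contains an $(f,\alpha)$-solution;
\item every algorithm has expected suboptimality at least $c_1N^{-1/3}$ on some instance.
\end{enumerate}
\end{theorem}

For $H$ of order $\log N$, Theorems~\ref{thm:third} and~\ref{thm:third-lower} agree up to logarithms. Hence no guarantee polynomial in $H$ can have a better exponent of $N$. The proof, in Appendix~\ref{app:third-lower}, has one case for each term of Theorem~\ref{thm:third}. If regularization is strong, the regularized solution can hide which action is optimal. If it is weak, the learner cannot tell which of several nearly tied actions keeps it near the data. The same appendix extends the bound to soft $Q$-functions.

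\section{Discussion}

A critic class gives model-free MIS the tabular minimax rate, with the log-cardinality of the classes in place of the number of states. Without it, unregularized realizability is insufficient, and regularized realizability costs one more power of $1/\epsilon$.

Our results are statistical. Both algorithms solve minimax problems over the given classes, as CORAL does, and we do not claim that they are oracle efficient. Theorem~\ref{thm:third-lower} settles the exponent of $N$ but not the dependence on $H$ and $B_w$. Our lower bounds concern independent transitions, and we leave trajectory data open.

\begin{thebibliography}{99}\small
\bibitem[Azar et al.(2013)]{azar2013} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Chen and Jiang(2022)]{chen2022} J.~Chen and N.~Jiang. Offline reinforcement learning under value and density-ratio realizability: The power of gaps. \emph{UAI}, 2022.
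\bibitem[Di et al.(2024)]{di2024} Q.~Di, H.~Zhao, J.~He, and Q.~Gu. Pessimistic nonlinear least-squares value iteration for offline reinforcement learning. \emph{ICLR}, 2024.
\bibitem[Foster et al.(2022)]{foster2022} D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem[Foster et al.(2024)]{foster2024} D.~J. Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
\bibitem[Jia et al.(2024)]{jia2024} Z.~Jia, A.~Rakhlin, A.~Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}, 2024.
\bibitem[Jiang and Huang(2020)]{jiang2020} N.~Jiang and J.~Huang. Minimax value interval for off-policy evaluation and policy optimization. \emph{NeurIPS}, 2020.
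\bibitem[Ko et al.(2025)]{ko2025} S.~Ko, A.~Tewari, and K.~Hong. Offline constrained reinforcement learning under partial data coverage. arXiv:2505.17506.
\bibitem[Li et al.(2024)]{li2024} G.~Li, L.~Shi, Y.~Chen, Y.~Chi, and Y.~Wei. Settling the sample complexity of model-based offline reinforcement learning. \emph{Annals of Statistics}, 52, 2024.
\bibitem[Liu et al.(2026)]{liu2026} H.~Liu, B.~Snyder, and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
\bibitem[Mao(2023)]{mao2023} C.~Mao. Offline reinforcement learning with additional covering distributions. arXiv:2305.12679.
\bibitem[Mao et al.(2024)]{mao2024} C.~Mao, Q.~Zhang, Z.~Wang, and X.~Li. On the role of general function approximation in offline reinforcement learning. \emph{ICLR}, 2024.
\bibitem[Maurer and Pontil(2009)]{maurer2009} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
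\bibitem[Ollivier(2018)]{ollivier2018} Y.~Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
\bibitem[Ozdaglar et al.(2023)]{ozdaglar2023} A.~Ozdaglar, S.~Pattathil, J.~Zhang, and K.~Zhang. Revisiting the linear-programming framework for offline RL with general function approximation. \emph{ICML}, 2023. Extended version: arXiv:2212.13861.
\bibitem[Rashidinejad et al.(2021)]{rashidinejad2021} P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao, and S.~Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. \emph{NeurIPS}, 2021.
\bibitem[Rashidinejad et al.(2022)]{rashidinejad2022} P.~Rashidinejad, H.~Zhu, K.~Yang, S.~Russell, and J.~Jiao. Optimal conservative offline RL with general function approximation via augmented Lagrangian. arXiv:2211.00716.
\bibitem[Uehara et al.(2023)]{uehara2023} M.~Uehara, N.~Kallus, J.~D. Lee, and W.~Sun. Offline minimax soft-Q-learning under realizability and partial coverage. \emph{NeurIPS}, 2023.
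\bibitem[Wang et al.(2024)]{wang2024} Z.~Wang, D.~Zhou, J.~C.~S. Lui, and W.~Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
\bibitem[Zhan et al.(2022)]{zhan2022} W.~Zhan, B.~Huang, A.~Huang, N.~Jiang, and J.~D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. \emph{COLT}, 2022.
\bibitem[Zhu et al.(2023)]{zhu2023} H.~Zhu, P.~Rashidinejad, and J.~Jiao. Importance weighted actor-critic for optimal conservative offline reinforcement learning. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Related work}

\subsection{Upper bounds}

The unaugmented Lagrangian over weights, policies and $Q$-functions is studied by \citet{jiang2020}, and \citet{ko2025} give an oracle-efficient method for it. The critic \eqref{eq:critic} is due to \citet{rashidinejad2022}. The sign-function assumption of \citet{ozdaglar2023} differs from both cases of Assumption~\ref{ass:critic}, and Theorem~\ref{thm:main} does not cover it. Variance-dependent offline bounds with general function approximation are known under model realizability \citep{wang2024} and under completeness with uniform coverage \citep{di2024}.

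Several of our ingredients are classical. Variance penalties go back at least to \citet{maurer2009}. For valid occupancies, \eqref{eq:identity} is both the total variance identity \citep{azar2013} and the Dirichlet-form identity of temporal difference learning \citep{ollivier2018}. Our contribution is to apply it to invalid occupancies through \eqref{eq:psi}. Lemma~\ref{lem:exit} follows the idea, used for imitation learning by \citet{foster2024}, of bounding a loss in return by a squared Hellinger distance.

Other results without a critic class assume an action gap or margin \citep{chen2022,ozdaglar2023,uehara2023}, or an additional covering distribution \citep{mao2023}. \citet{uehara2023} and \citet{liu2026} also study realizable soft $Q$-functions. The latter obtain $\epsilon^{-2}$ samples for the \emph{regularized} return at a given temperature. All of our bounds concern the unregularized return.

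\subsection{Lower bounds}

\citet{zhan2022} and \citet{chen2022} give small examples in which ties defeat their unregularized objectives. Hiding latent states among many randomly named states is the method of \citet{foster2022} and \citet{jia2024}. \citet{mao2024} prove generic lower bounds that transfer from model classes to other realizable classes. \citet{liu2026} combine hidden states with a small reward gap $\Delta$ and an unobserved final decision, and obtain a bound of order $1/(\epsilon\Delta^2)$. We use the same three devices. In our construction, the state marginal of the data equals the optimal occupancy, so the weights do not reveal the hidden state. We also add a hidden counter, which lets us handle every regularizer.

\section{Proofs for learning with a critic class}

Bernstein's inequality and a consequence for $\hE[w]$ are stated as Lemmas~\ref{lem:bernstein} and~\ref{lem:mass} in Appendix~\ref{app:aux}.

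\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

The summand $Z$ of $\widehat\Psi_\eta(q)$ is the average over $(a_0,a')$ of $X_0+X_1$, where
\[
X_0=(1-\gamma)q_0(1-\eta q_0),\qquad
X_1=w\big[\gamma(q'-q)(1-3\eta q-\eta q')-(1-\gamma)q(1-3\eta q)\big].
\]
The three factors containing $\eta$ lie in $[0,2]$. Hence $|Z|\le(2+4B)\|q\|_\infty\le3B/(2\eta)$. By convexity of the square,
\[
X_0^2\le4(1-\gamma)q_0^2,\qquad X_1^2\le4Bw\big[\gamma(q'-q)^2+(1-\gamma)q^2\big].
\]
Thus $\E Z^2\le8B\Gamma(q)$, and Lemma~\ref{lem:bernstein} gives
\[
|\widehat\Psi_\eta(q)-\Psi_\eta(q)|\le4\sqrt{\beta\Gamma(q)}+\frac{3\beta}{2\eta}\le\eta\Gamma(q)+\frac{6\beta}\eta .
\]
Part (I) follows from the second expression in \eqref{eq:psi}. Part (II) follows from the first, because $\Phi\equiv0$ for a valid candidate. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The next lemma shows that a candidate's own critic prevents it from overstating its return. Its proof is at the end of this subsection. We drop the subscript $w$ from $\epsilon$, $\eta$ and $\lambda$.

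\begin{lemma}[The critic certifies the return]\label{lem:certify}
Let $(w,\pi)$ satisfy $\E[w]\le3$. Let $u=u^\star_{w,\pi}$ in case (A) and $u=Q^\pi$ in case (B). Then
\[
\E[wr]+\Phi(\lambda u)+4\eta\cE(\lambda u)\le J(\pi)+138\epsilon .
\]
\end{lemma}

Consider the candidates with $\epsilon\le1/16$. For each, take $B=\max\{1,\|w\|_\infty\}$, so that $\beta=\epsilon^2/H$ and $\beta/\eta=\epsilon$. Lemma~\ref{lem:key} applies to $q=\lambda u$ for every $u\in\cU$. Indeed, $\eta\|q\|_\infty\le\max\{4\epsilon,1/(80H)\}\le1/4$ in case (A), and $\eta\|q\|_\infty\le\epsilon$ in case (B).

For each such candidate, apply Lemma~\ref{lem:key} to all of these functions, Lemma~\ref{lem:mass} to $w$, and Lemma~\ref{lem:bernstein} to $wr$. The total failure probability is at most $2|\cC|(|\cU|+2)e^{-\iota}\le\delta$. Work on the event that none fails. Every qualifying candidate then has $\E[w]\le3$, and so
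\[
|\hE[wr]-\E[wr]|\le\sqrt{6\beta}+\beta\le3\epsilon .
\]
Bound the minimum in $S$ by its value at the candidate's own critic. Lemma~\ref{lem:key}(I) and Lemma~\ref{lem:certify} give
\[
S(w,\pi)\le J(\pi)+(138+3+6-150)\epsilon\le J(\pi).
\]

Now let $(w,\pi)$ be valid. If $\epsilon>1/16$, the claimed bound exceeds $1$ and there is nothing to prove. Otherwise the candidate qualifies by Lemma~\ref{lem:mass}. Since $\E[wr]=J(\pi)$, Lemma~\ref{lem:key}(II) gives $S(w,\pi)\ge J(\pi)-159\epsilon$. Therefore
\[
J(\hat\pi)\ge S(\hat w,\hat\pi)\ge S(w,\pi)\ge J(\pi)-159\epsilon ,
\]
which proves the theorem. \qed

\begin{proof}[Proof of Lemma~\ref{lem:certify}]
In case (B), the Bellman equation gives $\E[wr]+\Phi(Q^\pi)=J(\pi)$ and $\cE(Q^\pi)=\E[wQ^\pi r]\le3H$. The left side is therefore at most $J(\pi)+12\epsilon$.

In case (A), write $\nu=d_w$ and $d=d^\pi$. All sums are over state-action pairs. The reward $c$ in \eqref{eq:critic} has the sign of $\nu-d$ wherever $\nu\ne d$, so
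\[
\Delta:=\sum(\nu-d)c=\sum|\nu-d|\,|c| .
\]
The Bellman equation for $u$ gives $\Phi(u)=\sum dc-\sum\nu c=-\Delta$ and $\cE(u)=\sum\nu uc$.

\emph{Step 1: the reward term.} Where $t>1+b$, we have $c\ge2b$. Since $\lambda b\ge1$, it follows that $\nu-d\le\frac\lambda2(\nu-d)c$. Where $1\le t\le1+b$, we have $c\ge2(t-1)$, and so
\[
\nu-d=d(t-1)\le\lambda d(t-1)^2+\frac d{4\lambda}\le\frac\lambda2(\nu-d)c+\frac d{4\lambda}.
\]
Sum these bounds and use $1/(4\lambda)\le10\epsilon$ to obtain
\begin{equation}\label{eq:reward}
\E[wr]-J(\pi)\le\sum(\nu-d)_+\le\frac{\lambda\Delta}2+10\epsilon .
\end{equation}

\emph{Step 2: two bounds on $\cE(u)$.} The bounds on $u$ and $c$ give
\begin{equation}\label{eq:energy1}
\cE(u)\le3\cdot\frac12\cdot\frac{17}{64H}\le\frac1{2H}.
\end{equation}
Identity \eqref{eq:identity} is algebraic, so it also holds with the measure $d$ in place of $w\mu$. The flow term then vanishes, which gives $(1-\gamma)\sum du^2\le2\sum duc$. By Cauchy--Schwarz, $\sum duc\le2H\sum dc^2$. Moreover $|c|\le\frac{17}8|t-1|$, so $\sum dc^2\le\frac{17}8\Delta$. Hence
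\begin{equation}\label{eq:energy2}
\cE(u)=\sum duc+\sum(\nu-d)uc\le\frac{17}4H\Delta+\frac\Delta2\le5H\Delta .
\end{equation}

\emph{Step 3: conclusion.} If $\lambda=8H$, then \eqref{eq:energy1} gives $4\eta\lambda^2\cE(u)\le128\epsilon$. If $\lambda=1/(40\epsilon)$, then \eqref{eq:energy2} gives $4\eta\lambda^2\cE(u)\le\lambda\Delta/2$. In either case $4\eta\cE(\lambda u)\le\lambda\Delta/2+128\epsilon$. Adding \eqref{eq:reward} and $\Phi(\lambda u)=-\lambda\Delta$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:match}}\label{app:match}

Put $\Delta=\frac1{10}\min\{1,\sqrt{HCk/N}\}$, and index the instances by $\theta\in\{\pm1\}^k$.
\begin{itemize}
\item \emph{Dynamics and rewards.} The initial state is uniform on $\{1,\dots,k\}$. At state $i$, action $a\in\{\pm1\}$ gives reward $0$. It leads to an absorbing state of reward $1$ with probability $\frac12+a\theta_i\Delta$, and otherwise to an absorbing state of reward $0$.
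\item \emph{Data distribution.} Set $\mu(i,a)=1/(HCk)$. Spread the remaining mass, which is at least $1/2$, evenly over the four absorbing state-action pairs. Let $\pi^\star$ play $\theta_i$ at $i$ and act uniformly elsewhere. Its density ratio is $C$ at $(i,\theta_i)$ and at most $4$ elsewhere, so $C^\star=C$.
\item \emph{Function classes.} Let $\cW$ consist of the $2^k$ optimal weights. Let $\cU$ contain the critic of each of the $2^k$ candidates in each of the $2^k$ instances.
\end{itemize}
The suboptimality of $\hat\pi$ is $2\gamma\Delta X$, where $X=\frac1k\sum_i\hat\pi(-\theta_i|i)\in[0,1]$. If two indices differ in one coordinate, the KL divergence between their data distributions is at most
\[
N\cdot\frac2{HCk}\cdot\frac{4\Delta^2}{1/4-\Delta^2}\le0.34 .
\]
By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $\theta$, each term $\hat\pi(-\theta_i|i)$ therefore has mean at least $1/4$, even if the algorithm knows the whole family. It follows that $\Pr(X\ge1/8)\ge1/7$, and this also holds for some fixed $\theta$. On that event the suboptimality is at least $\Delta/8$. \qed

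\section{Proofs for learning with realizability alone}

\subsection{Proof of Theorem~\ref{thm:impossible}}\label{app:impossible}

We describe a family that will also serve for Theorem~\ref{thm:third-lower}. Its parameters are a depth $h\ge1$, a threshold $\kappa\in(0,1)$, an entry probability $p\in(0,1]$, and increment probabilities $\xi_0\in(0,1)$ and $\xi_1,\xi_2\in[0,1]$. It also has mean rewards $r_0\ge r_1\ge r_2$, all within $\Delta\le1/4$ of $1/2$, and a terminal reward $\bar r\in[1/2,1]$. The action set is $\mathbb Z_3$. Put $n=3N+h+1$ and $K=200n^2$.
\begin{itemize}
\item \emph{States.} There are layers $0,\dots,h$ and two absorbing states $G$ and $T$. Layer $j$ has $(j+1)K$ states. A hidden bijection $\varphi_j$ maps $\{0,\dots,j\}\times[K]$ onto this layer, and the state $\varphi_j(k,i)$ is said to have \emph{counter} $k$. An instance is specified by these bijections and two hidden actions $\sigma,\sigma'\in\mathbb Z_3$.
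\item \emph{Dynamics.} With probability $p$ the initial state is uniform in layer $0$; otherwise it is $G$. In layer $j<h$, action $a$ adds a $\mathrm{Bernoulli}(\xi_{a-\sigma})$ increment to the counter. The next state is uniform among the states of layer $j+1$ with the new counter. From layer $h$, every action leads to $T$ if the counter is at least $\kappa h$, and to $G$ otherwise.
\item \emph{Rewards.} In the layers, action $a$ gives an independent $\mathrm{Bernoulli}(r_{a-\sigma})$ reward. Action $0$ at $G$ and action $\sigma'$ at $T$ give reward $\bar r$. The other actions at $G$ and $T$ give $0$.
\item \emph{Data distribution.} Let $\pi^\star$ play $\sigma$ in the layers, $0$ at $G$ and $\sigma'$ at $T$. Set $\mu(s,a)=d^{\pi^\star}(s)/3$.
\end{itemize}
We have $V^\star(G)=V^\star(T)=H\bar r$. By backward induction, $V^\star$ is constant on each layer and is the same in all instances. So $\pi^\star$ is optimal, and it is the only optimal policy if $r_0>r_1$. The functions $Q^\star$ and $w^\star(s,a)=3\pi^\star(a|s)$ depend only on $(\sigma,\sigma')$. Since $0<\xi_0<1$, the distribution $\mu$ has full support.

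\begin{lemma}[Hidden counter]\label{lem:counter}
Let $\bar\xi=(\xi_0+\xi_1+\xi_2)/3$ and $\zeta=\Pr(\mathrm{Binomial}(h,\xi_0)\ge\kappa h)$. On a uniformly random instance, every algorithm has expected suboptimality at least
\[
\frac{p\gamma^{h+1}}2\Big[\frac23(\bar\xi-\kappa)-N\zeta-\Delta\sqrt{2Np}-\frac1{200}\Big].
\]
\end{lemma}

To prove the theorem, take $h=p=\bar r=1$, $\kappa=1/6$ and $(\xi_0,\xi_1,\xi_2)=(1/(40N),1,1)$. Take $r_0=\frac12+\Delta$ and $r_1=r_2=\frac12$, with $\Delta=1/(60\sqrt N)$. The bracket is at least $\frac13-\frac1{40}-\frac{\sqrt2}{60}-\frac1{200}>\frac14$, which gives the bound $\gamma^2/8$. Let $\cW$, $\cQ$ and $\cV$ list the possible values of $w^\star$, $Q^\star$ and $V^\star$. Every $Q\in\cQ$ satisfies $\max_aQ(\cdot,a)=V^\star$, so the Bellman optimality operator maps it to $Q^\star\in\cQ$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
After the algorithm returns $\hat\pi$, run one test trajectory of $\hat\pi$ from layer $0$, and let $k_h$ be its counter in layer $h$. Also draw $a_T\sim\hat\pi(\cdot|T)$. Let $F$ be the event that $k_h\ge\kappa h$ and $a_T\ne\sigma'$. In the identity $J(\pi^\star)-J(\hat\pi)=\E_{d^{\hat\pi}}[V^\star-Q^\star]$, keep only the state $T$. This shows that the expected suboptimality is at least $p\gamma^{h+1}\bar r\Pr(F)$. It remains to bound $\Pr(F)$ from below.

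\emph{Step 1: removing the counters from view.} The data and the test trajectory draw at most $n$ layer states. Generate each as $\varphi_j(k,i)$, where the indices $i$ are independent, uniform on $[K]$, and drawn in advance. Condition on these indices being distinct, which changes $\Pr(F)$ by at most $n^2/K=1/200$. Each draw now evaluates a uniformly random bijection at a new point. Given the past, the result is uniform among the unused states of its layer, whatever the counter is.

Define the \emph{reduced data} by replacing each layer state in the dataset with its layer number. By the preceding paragraph, the test actions and $a_T$ are generated from the reduced data by a random rule that involves neither $(\sigma,\sigma')$ nor the test increments. Given the test actions $a_j$, those increments are independent $\mathrm{Bernoulli}(\xi_{a_j-\sigma})$ variables.

\emph{Step 2: removing the hidden actions from the data.} Fix $(\sigma,\sigma')$ and change the law of the reduced data in two stages. First, send all transitions from layer $h$ to $G$, and replace the samples at $T$ by samples at $G$. This changes the law by at most $N\zeta$ in total variation. Second, replace all layer rewards by $\mathrm{Bernoulli}(1/2)$ rewards. A sample lies in a layer with probability at most $p$, so the KL divergence of this change is at most $4Np\Delta^2$. Its total variation is thus at most $\Delta\sqrt{2Np}$. The resulting law does not depend on $(\sigma,\sigma')$.

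\emph{Step 3: computing the probability.} Under the new law, $\sigma$ and $\sigma'$ are uniform and independent of the test actions and of $a_T$. Hence $k_h$ has mean $h\bar\xi$. Since $k_h\le\kappa h+h\mathbf 1\{k_h\ge\kappa h\}$, we get $\Pr(k_h\ge\kappa h)\ge\bar\xi-\kappa$. Finally, $\sigma'$ is independent of $(k_h,a_T)$, so $F$ has probability at least $\frac23(\bar\xi-\kappa)$. Subtracting the three errors proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:third}}\label{app:third}

The proof uses two lemmas, which are proved below. Put $\beta=B_w\iota/N$. We may assume $\beta\le1/12$, since otherwise the bound is trivial.

\begin{lemma}[Estimation of the regularized weights]\label{lem:D}
With probability at least $1-\delta$,
\[
D(\hat w,w_\alpha)\le\frac{496M^2\beta}{\alpha^2}+\frac{32\alpha B_{f'}}M .
\]
\end{lemma}

\begin{lemma}[From Hellinger distance to return]\label{lem:exit}
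For every $w\ge0$ and every $\pi$ with $C^\pi<\infty$,
\[
J(\pi)-J(\pi_w)\le2\alpha B_{f'}+48B_v\,\E\big[(\sqrt w-\sqrt{w_\alpha})^2\big].
\]
\end{lemma}

For $0\le y\le x\le B_w$, condition \eqref{eq:f} gives $(x-y)(f'(x)-f'(y))\ge(x-y)^2/(x+1/N)$. If $x\ge1/N$, the right side is at least $(\sqrt x-\sqrt y)^2/2$. If $x<1/N$, then $(\sqrt x-\sqrt y)^2\le1/N$. Consequently,
\begin{equation}\label{eq:Dbounds}
\E[(w-\bar w)^2]\le2B_wD(w,\bar w),\qquad\E\big[(\sqrt w-\sqrt{\bar w})^2\big]\le2D(w,\bar w)+\frac1N .
\end{equation}
The theorem follows from the two lemmas, the second bound in \eqref{eq:Dbounds}, and $B_v\le M$. \qed

\begin{proof}[Proof of Lemma~\ref{lem:D}]
Apply Lemma~\ref{lem:mass} to every $w$, Lemma~\ref{lem:key} to every $(w,\bar v-v)$, and Lemma~\ref{lem:bernstein} to every $\widehat A$. Lemma~\ref{lem:key} applies because $|g|\le M$ and $\eta M\le1/4$. A union bound gives failure probability at most $\delta$. On the remaining event, $w_\alpha$ qualifies and $\E[\hat w]\le3$.

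\emph{Step 1: concentration.} Suppose $\E[w]\le3$, and write $D=D(w,\bar w)$. Since $|Y_{w,v}|\le M$, the summand $Z$ of $\widehat A$ satisfies $|Z|\le2M|\bar w-w|+\alpha w\le3MB_w$. By \eqref{eq:Dbounds}, $\E Z^2\le16M^2B_wD+6\alpha^2B_w$. Therefore
\[
|\widehat A-A|\le\sqrt{32M^2\beta D}+\alpha\sqrt{12\beta}+3M\beta\le\frac\alpha4D+\frac{38M^2\beta}\alpha+\frac{\alpha^2}M .
\]
The error in Lemma~\ref{lem:key} is $6\beta/\eta=24M^2\beta/\alpha$. Put $R=62M^2\beta/\alpha+\alpha^2/M$.

\emph{Step 2: no challenger beats the true solution.} Let $y_\alpha=e_{v_\alpha}-\alpha f'(w_\alpha)$, the conditional mean of $Y_{w_\alpha,v_\alpha}$ given $(s,a)$. By Definition~\ref{def:reg}, $y_\alpha\le0$ and $w_\alpha y_\alpha=0$ on the support of $\mu$. Hence
\[
A(w_\alpha,v_\alpha;\bar w,\bar v)=\E[\bar wy_\alpha]-\frac\alpha2D(w_\alpha,\bar w)\le-\frac\alpha2D(w_\alpha,\bar w).
\]
By Step 1 and Lemma~\ref{lem:key}(II), the objective of Algorithm~\ref{alg:pair} at $(w_\alpha,v_\alpha)$ is at most $R$ against every challenger. The same is therefore true at $(\hat w,\hat v)$.

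\emph{Step 3: the true solution as challenger.} Write $(w,v)=(\hat w,\hat v)$, $g=v_\alpha-v$, $y=e_v-\alpha f'(w)$ and $D=D(w,w_\alpha)$. Then
\[
\E[\gamma g(s')-g(s)\mid s,a]=y_\alpha-y+\alpha\big(f'(w_\alpha)-f'(w)\big).
\]
Because $w_\alpha$ is valid, $\Phi(g)=\E[(w-w_\alpha)(\gamma g(s')-g(s))]$. It follows that
\begin{align*}
\Phi(g)&=\E[wy_\alpha]+\E[(w_\alpha-w)y]-\alpha D,\\
\cE(g)&=\E[wgy]-\E[wgy_\alpha]-\alpha\E\big[wg\,(f'(w_\alpha)-f'(w))\big].
\end{align*}
When these are combined with \eqref{eq:A}, all terms containing $y$ cancel:
\begin{align*}
A-\Phi(g)-4\eta\cE(g)&=\frac\alpha2D-\E[w(1-4\eta g)y_\alpha]+4\eta\alpha\E\big[wg\,(f'(w_\alpha)-f'(w))\big]\\
&\ge\frac\alpha2D-\frac{6\alpha^2B_{f'}}M .
\end{align*}
The inequality uses $4\eta|g|\le1$, $y_\alpha\le0$ and $\E[w]\le3$. Steps 1 and 2 and Lemma~\ref{lem:key}(I) now give
\[
R\ge\widehat A-\widehat\Psi_\eta(g)\ge\frac\alpha4D-\frac{6\alpha^2B_{f'}}M-R .
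\]
Rearranging and using $B_{f'}\ge1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exit}]
Write $v=v_\alpha$, $d_\alpha=w_\alpha\mu$ and $\pi_\alpha=\pi_{w_\alpha}$. By Definition~\ref{def:reg}, $e_v\le\alpha B_{f'}$ on the support of $\mu$, and $e_v\ge-\alpha B_{f'}$ on the support of $d_\alpha$. The first fact gives
\[
J(\pi)=(1-\gamma)\E_\rho[v]+\E_{d^\pi}[e_v]\le(1-\gamma)\E_\rho[v]+\alpha B_{f'} .
\]
Run $\pi_w$, and let $\tau$ be the first time at which $d_\alpha(s_t,a_t)=0$, with $\gamma^\infty=0$. Drop the nonnegative rewards from time $\tau$ on, and telescope the earlier ones against $v$. The second fact then gives
\[
J(\pi_w)\ge(1-\gamma)\E_\rho[v]-\alpha B_{f'}-(1-\gamma)B_v\E_{\pi_w}[\gamma^\tau].
\]
It remains to show that $(1-\gamma)\E_{\pi_w}[\gamma^\tau]\le48\,\E[(\sqrt w-\sqrt{w_\alpha})^2]$.

Let $\phi(s,a)\in[0,1]$ be the mean of $\gamma^\tau$ when starting from $(s,a)$, and let $\phi(s)=\sum_a\pi_w(a|s)\phi(s,a)$. Put $\psi(x)=x+x^2$ and $\ell(s)=\|\sqrt{\pi_\alpha(\cdot|s)}-\sqrt{\pi_w(\cdot|s)}\|_2$.

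Fix $s$. Let $X(a)=\phi(s,a)-\phi(s)$ and $m^2=\E_{a\sim\pi_\alpha}[X^2]$. The variable $X$ is bounded by $1$ and has mean zero under $\pi_w$. Apply the identity $x-y=2\sqrt x(\sqrt x-\sqrt y)-(\sqrt x-\sqrt y)^2$ to $x=\pi_\alpha(a|s)$ and $y=\pi_w(a|s)$. With Cauchy--Schwarz, it gives $|\E_{a\sim\pi_\alpha}[X]|\le2\ell m+\ell^2$. Since $|\psi'|\le3$ on $[0,1]$,
\[
\E_{a\sim\pi_\alpha}[\psi(\phi(s,a))]-\psi(\phi(s))=\psi'(\phi(s))\,\E_{a\sim\pi_\alpha}[X]+m^2\ge m^2-6\ell m-3\ell^2\ge-12\ell^2 .
\]
On the support of $d_\alpha$, we have $\phi(s,a)=\gamma\E[\phi(s')|s,a]$. As $\psi$ is convex and $\psi(0)=0$, this implies $\psi(\phi(s,a))\le\gamma\E[\psi(\phi(s'))|s,a]$. Average over $d_\alpha$ and use its flow equation:
\[
(1-\gamma)\E_{\pi_w}[\gamma^\tau]\le(1-\gamma)\E_\rho[\psi(\phi)]=\E_{d_\alpha}\big[\psi(\phi(s))-\gamma\psi(\phi(s'))\big]\le12\,\E_{d_\alpha}[\ell^2].
\]

Finally, consider the vectors $\mathbf x=\sqrt{d_\alpha(s,\cdot)}$ and $\mathbf y=\sqrt{d_w(s,\cdot)}=\|\mathbf y\|\sqrt{\pi_w(\cdot|s)}$. The triangle inequality gives
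\[
\|\mathbf x\|\,\ell(s)\le\|\mathbf x-\mathbf y\|+\big|\|\mathbf y\|-\|\mathbf x\|\big|\le2\|\mathbf x-\mathbf y\| .
\]
Squaring and summing over $s$ yields $\E_{d_\alpha}[\ell^2]\le4\,\E[(\sqrt w-\sqrt{w_\alpha})^2]$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:third-lower}}\label{app:third-lower}

We may assume $f'(1)=0$. Indeed, if $(w,v)$ is a solution for the regularizer $f(x)-f'(1)x$, then $(w,v-H\alpha f'(1))$ is a solution for $f$. The value functions constructed below satisfy the stated bound on $B_v$ after this shift.

Put $\Delta=N^{-1/3}/4$ and $h=\lceil450\log(200N)\rceil$. Choose $c_0$ so that $H\ge2(h+1)$, which gives $\gamma^{h+1}\ge1/2$. We split into two cases according to the strength
\[
\Lambda=\alpha\big(f'(3)-f'(3/5)\big).
\]

\subsubsection{Proof for weak regularization}

Suppose $\Lambda\le\Delta$, so that $|\alpha f'|\le\Delta$ on $[3/5,3]$. Let $y$ maximize $x\mapsto-x/2-\alpha f(x)$ over $x\ge0$. This function is upper semicontinuous and has negative derivative on $[1,\infty)$, so a maximizer exists and lies in $[0,1)$. Put $(x_0,x_1,x_2)=(\frac43,1,\frac23)$. Use the family of Appendix~\ref{app:impossible} with
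\begin{gather*}
(\xi_0,\xi_1,\xi_2)=(\tfrac25,0,1),\qquad\kappa=\tfrac{13}{30},\qquad p=N^{-1/3}/5000,\\
r_i=\tfrac12+\alpha f'(x_i),\qquad\bar r=\tfrac12+\alpha f'(3-2y).
\end{gather*}

In the layers, set $w_\alpha(s,a)=x_{a-\sigma}$. At $G$ and $T$, set $w_\alpha=3-2y$ on the rewarding action and $w_\alpha=y$ on the other two. Then $\pi_{w_\alpha}=w_\alpha/3$. This policy increments the counter with probability $\frac49\cdot\frac25+\frac29=\frac25$, exactly as $\pi^\star$ does. Its state occupancy is therefore the state marginal of $\mu$, and $w_\alpha$ is valid.

Take $v_\alpha\equiv H/2$, so that $e_{v_\alpha}=r-\frac12$. At the zero-reward actions of $G$ and $T$, the condition in Definition~\ref{def:reg} holds by the choice of $y$. Everywhere else it holds because $e_{v_\alpha}=\alpha f'(w_\alpha)$. The function $w_\alpha$ depends only on $(\sigma,\sigma')$, so we may take $|\cW|\le9$ and $|\cV|=1$.

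We have $\bar\xi-\kappa=1/30$ and $\Delta\sqrt{2Np}=1/200$. Hoeffding's inequality gives $\zeta\le e^{-h/450}\le1/(200N)$. By Lemma~\ref{lem:counter}, the expected suboptimality is at least $\frac p4(\frac1{45}-\frac3{200})\ge p/600\gtrsim N^{-1/3}$.

\subsubsection{Proof for strong regularization}

Suppose $\Lambda>\Delta$. The derivative of a differentiable convex function is continuous, so some $z\in(0,2/3]$ satisfies
\[
\alpha f'\Big(\frac1{1-z}\Big)-\alpha f'\Big(\frac1{1+z}\Big)=\Delta .
\]
Index the instances by $\theta\in\{\pm1\}^{2N}$. The initial state is uniform on $\{1,\dots,2N\}$. At state $i$, action $\theta_i$ leads to an absorbing state $G_+$, and action $-\theta_i$ leads to an absorbing state $G_-$. The reward is $\Delta$ at $G_+$ and $0$ elsewhere. For both actions, set
\[
\mu(i,a)=\frac{1-\gamma}{4N},\qquad\mu(G_\pm,a)=\frac{\gamma(1\mp z)}4 .
\]
The optimal policy that acts uniformly at $G_\pm$ has concentrability $2/(1-z)\le6$.

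Let $w_\alpha$ be the density ratio of the uniform policy. It equals $1$ at the initial states and $1/(1\mp z)$ at $G_\pm$. Set
\[
v_\alpha(G_+)=v_\alpha(G_-)=-H\alpha f'\Big(\frac1{1+z}\Big),\qquad v_\alpha(i)=\gamma v_\alpha(G_+).
\]
Then $e_{v_\alpha}=\alpha f'(w_\alpha)$ everywhere. Neither function depends on $\theta$, so $\cW$ and $\cV$ can be singletons.

Draw $\theta$ uniformly. At least half of the initial states have no observed outgoing transition, and their signs remain uniform given the data. Every algorithm therefore enters $G_-$ with probability at least $1/4$. Its expected suboptimality is at least $\gamma\Delta/4\gtrsim N^{-1/3}$. This completes the proof of Theorem~\ref{thm:third-lower}. \qed

\subsubsection{Extension to soft $Q$-functions}

The bound also holds, at every temperature $\alpha>0$, when the realizable functions are the soft $Q$-function and the density ratio of the soft-optimal policy. These are defined by $Q=r+\gamma PV$, $V(s)=\alpha\log\sum_a\mu(a|s)e^{Q(s,a)/\alpha}$ and $\pi(a|s)\propto\mu(a|s)e^{Q(s,a)/\alpha}$. If $r=\frac12+\alpha\log w$ and $\sum_a\mu(a|s)w(s,a)=1$ at every state, then $V\equiv H/2$, $Q=H/2+\alpha\log w$ and $\pi=\pi_w$.

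Take $f'=\log$, so that $\Lambda=\alpha\log5$. When $\Lambda\le\Delta$, the first construction already has this form. When $\Lambda>\Delta$, use the dynamics of the second construction with $\mu(G_\pm,a)=\gamma/4$. Set all rewards to $1/2$, except that $r(G_+,\pm1)=\frac12+\alpha\log(1\pm z)$, where $\alpha\log(1+z)=\Delta/4$. Here $z<5^{1/4}-1<1/2$, so $|\log(1-z)|\le2\log(1+z)$ and the rewards lie in $[0,1]$. The two realizable functions do not depend on $\theta$, and the same argument gives expected suboptimality at least $\gamma\Delta/16$.

\section{Auxiliary results}\label{app:aux}

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
Let $Z$ be a function of one data tuple with $|Z|\le L$. With probability at least $1-2e^{-\iota}$,
\[
|\hE Z-\E Z|\le\sqrt{\frac{2\iota\,\E Z^2}N}+\frac{L\iota}N .
\]
\end{lemma}

\begin{lemma}[Screening by total mass]\label{lem:mass}
Let $0\le w\le B$ and $\beta=B\iota/N\le1/12$. With probability at least $1-2e^{-\iota}$, both of the following hold: if $\E[w]=1$ then $\hE[w]\le2$, and if $\hE[w]\le2$ then $\E[w]\le3$.
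\end{lemma}

\begin{proof}
Let $m=\E[w]$. Since $\E[w^2]\le Bm$, Lemma~\ref{lem:bernstein} gives $|\hE[w]-m|\le\sqrt{2\beta m}+\beta\le m/4+3\beta\le(m+1)/4$. Both claims follow.
\end{proof}

\end{document}
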